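# The Price of a Safety Net: Waypoint Following among Obstacles Almost as Fast as the Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much tolerance a ground robot needs in order to reach its waypoints and never collide among $n$ moving obstacles in the open plane. The obstacles are adversarial, may overlap, and have at most $1-\eta$ times the robot's top speed. We: *i)* prove that, for small $\eta$, the tolerance must grow exponentially in $n$ until $n$ reaches $\eta^{-1/5}$, and is at least $\eta^{-\Omega(n)}$ for each fixed large $n$, *ii)* prove that beyond this range it must grow at least like $n^{\Omega(\eta^{-1/5}/\log(1/\eta))}$, and *iii)* construct a monitor and fallback for a Dubins robot with exact sensing that are safe and live with a tolerance growing like $n^{O(\eta^{-1/2})}$. The optimal tolerance is thus polynomial in $n$, but its degree lies between two powers of $1/\eta$. The lower bounds hold for every controller. They are asymptotic results with large constants, and our proofs are not mechanized.

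## I. Introduction

A robot that shares its workspace with other moving agents has two obligations. It must not collide (*safety*), and it must get where it is going (*liveness*). Bohrer, Tan, Mitsch, Sogokon, and Platzer [1] verified a runtime safety net under which a Dubins-type robot follows waypoints within a tolerance $\varepsilon$. They leave collision freedom to whoever chooses the waypoints. Their reasons are that direct treatments of obstacle avoidance tend to restrict the number and motion of the obstacles, and make liveness hard to obtain.

What would it cost to put moving obstacles inside the net? The robot must then have room to dodge, so the cost is paid in $\varepsilon$. Chernous'ko [2] showed that any speed advantage lets an evader avoid finitely many pursuers while staying near its path. His strategy nests maneuvers inside one another, and its ratio of tolerance to clearance grows by a factor with each pursuer.

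One might expect this exponential growth to be an artifact of the proof. A single obstacle with relative speed deficit $\eta$ guards a segment about $1/\eta$ times its own size, and $n$ obstacles side by side guard only $n$ times as much. We show that the exponential growth is real when the speeds are close:

- A team of obstacles can regain the ground it loses to a faster robot by sending one member at a time along a shortcut. Each further length scale then costs the team only one more obstacle.
- This yields traps whose radius is exponential in $n$ for $n$ up to $\eta^{-1/5}$. Nesting them yields a polynomial lower bound of degree $\Omega(\eta^{-1/5}/\log(1/\eta))$ for all larger $n$.
- A safety net with tolerance of degree $O(\eta^{-1/2})$ shows that a power of $1/\eta$ is the right kind of growth for the degree.

The lower bounds are our main result. They apply to coordinated obstacles that may overlap, and to sufficiently small $\eta$. We do not determine the exact power between $1/5$ and $1/2$.

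## II. Related Work

### A. Online Verification

Simplex architectures [3] let an untrusted controller act while a monitor condition holds, and otherwise switch to a trusted fallback. The net of [1] has this form, and so does ours. Mitsch et al. [4] verify properties such as passive safety among moving obstacles, where a collision is excused if the robot is at rest. We excuse no collisions. Matveev, Hoy, and Savkin [5] prove global convergence of a reactive controller under conditions on the motion and spacing of the obstacles. We assume only a speed bound.

### B. Evasion from Many Pursuers

Abrahamsen et al. [6] extend evasion to countably many slower pursuers, again with a new and smaller scale for each pursuer. Work on evasion by a faster evader continues [7]. These results give strategies for the evader, and they do not show that any loss per pursuer is necessary. Flynn [8] studies how close a single slower pursuer can get in a disc.

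### C. Fast Robbers on Grids

Balister et al. [9] bound from below the number of cops needed to catch a much faster robber on a grid. Our monitor borrows their invariant, which allows fewer than $2^j$ pursuers nearby at the $j$-th scale. Gillott [10] improves their bound to a polynomial one by charging small detours to larger scales. He also obtains power savings for the pursuers in related games. Our accounting of detours in Sect. VI is in the same spirit.

These papers treat integer speed ratios. We know of no earlier pursuit strategy that forces an exponential loss, or a degree that diverges as the speed ratio tends to one.

## III. Background: Programs and Strategies

We describe the safety net in the notation of differential dynamic logic [11]. The program $e:=*$ picks any value for $e$, and $?\phi$ continues only if $\phi$ holds. The programs $\alpha;\beta$, $\alpha\cup\beta$, and $\alpha^*$ denote sequence, choice, and repetition. The formula $[\alpha]\phi$ says that $\phi$ holds after every run of $\alpha$.

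A *robot strategy* observes the obstacles at a discrete sequence of times, and at each one commits to a motion until the next. An *obstacle strategy* determines the obstacle positions at time $t$ from the robot's path up to time $t$. A pair of strategies therefore determines a unique run.

## IV. Ground Robot Model

The robot has position $z=(x,y)\in\mathbb R^2$, top speed $1$, and minimum turning radius $R\ge0$. Our lower bounds use only that $z$ is $1$-Lipschitz, so they also cover robots that can stop, reverse, or turn on the spot. Our safety net drives at constant speed $1$ and senses positions exactly.

There are $n\ge1$ obstacles. Each is a point moving at speed at most
$$v=1-\eta,\qquad 0<\eta<1 .$$
Obstacles may coordinate and may coincide. A *collision* occurs when one of them is within distance $r>0$ of the robot.

A *route* is a polygonal path that starts at the robot, and its vertices are the waypoints.

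**Definition 1 (Tolerance).** A tolerance $\varepsilon$ is *sufficient* for $n$ obstacles if there is a distance $D$ with the following property. For every route, some robot strategy ensures, against any $n$ obstacles that start at least $D$ from the robot, that the robot: *i)* never collides, *ii)* stays within $\varepsilon$ of the route, and *iii)* comes within $\varepsilon$ of each waypoint in turn. We write $\varepsilon^*(n)$ for the infimum of the sufficient tolerances.

**Definition 2 (Trap).** An *$(n,L)$-trap* is a placement of $n$ obstacles around a center, together with an obstacle strategy. The strategy must cause a collision in finite time with every $1$-Lipschitz robot path that starts within distance $L$ of the center.

If an $(n,L)$-trap exists, then $\varepsilon^*(n)\ge L$. To see this, center the trap on a distant waypoint and let the obstacles wait until the robot comes within $L$ of it. For $\varepsilon\le L$, the robot then violates either *i)* or *iii)*.

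## V. Limits of Every Safety Net

**Theorem 1 (Necessary tolerance).** *There are absolute constants $c>0$ and $n_0$ such that, for $\eta\le n_0^{-5}$ and $n\ge n_0$, an $(n,L)$-trap exists with*
$$
L=\begin{cases}
r\,\bigl(8/(n^5\eta)\bigr)^{cn} & \text{if } n\le\eta^{-1/5},\\[3pt]
r\,n^{\,c\,\eta^{-1/5}/\ln(1/\eta)} & \text{if } n>\eta^{-1/5}.
\end{cases}
$$
*In particular, $\varepsilon^*(n)\ge L$.*

In the first case $L\ge 8^{cn}r$, and for fixed $n$ the bound grows like $\eta^{-cn}$. The second case rules out any polynomial bound whose degree is independent of the speed ratio. We first build a slowly retreating wall from a few obstacles, and then close walls around the robot.

### A. Holding a Wall

The classical way to guard a line is to match the robot's sideways position. A slower guard falls behind at rate $\eta$, so the robot eventually gets past.

Suppose instead that the line retreats at a slowly increasing speed. A robot that stays close to the line and runs along it must then follow a curve. An obstacle that leaves the line and retreats at constant speed cuts across this curve and makes up its lag. The obstacles take this shortcut one at a time. If the robot presses in while one of them is away, the team repeats the scheme at a smaller scale.

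**Lemma 1 (Wall).** *Let $K\ge2$ and an integer $m\ge1$ satisfy*
$$K^3(m+4)^5\eta\le10^{-8}. \tag{1}$$
*Suppose $m+1$ obstacles start at $(x(0)+a_0,\ y(0)+c_0)$, where $0<a_0\le K^mr/2$ and $|c_0|\le a_0/250$. They have a strategy such that, for every $t\le50a_0$, either a collision has occurred by time $t$ or*
$$x(t)<x(0)+a_0+t/50 .$$
*Under this strategy each obstacle has $x$-velocity in $[0,1/50]$, and its $y$-coordinate moves only toward the robot's.*

*Proof.* Put $b_j=K^{j-1}r/2$. If $a_0\le b_1$, there is a collision at time $0$. Otherwise decrease $m$ until $b_m<a_0\le b_{m+1}$. This preserves (1), and the surplus obstacles stand still. Define
$$\sigma=\frac1{50(m+4)},\qquad \kappa=\frac{\sigma}{10K},\qquad T_j=\frac{\kappa b_j}{2\eta}.$$
Then $\kappa\le\sigma/20$, and (1) gives
$$\kappa^2\ge144K(m+1)^3\eta. \tag{2}$$

*Strategy.* Each level $j\in\{1,\dots,m\}$ has a clock $s_j\in[0,T_j]$ and a speed profile
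$$f_j(s)=(j+3)\sigma+\kappa s/T_j\ \le\ 1/50 .$$
Divide $[0,T_j]$ into $m+1$ equal *slots*, one for each obstacle. On slot $i$, let $g_{ij}$ be the constant equal to the average of $f_j$ over that slot. Elsewhere let $g_{ij}=f_j$.

The team maintains a vertical line with abscissa $X$, initially $x(0)+a_0$. We call $a=X-x$ the *gap*. The team starts at level $m$ with $s_m=0$. At level $j$, the clock $s_j$ runs at rate $1$ and the clocks of higher levels are paused. With $f=f_j(s_j)$ and $g_i=g_{ij}(s_j)$, the motion is
$$X'=f,\qquad x_i'=g_i,\qquad y_i'=\sqrt{v^2-g_i^2}\;\operatorname{sat}\!\bigl(4(y-y_i)/r\bigr),$$
where $\operatorname{sat}$ clips its argument to $[-1,1]$. There are three kinds of events:

- **Restart.** If $j<m$, $s_j=T_j$, and $a<2b_{j+1}$, set $s_j:=0$.
- **Ascend.** If $j<m$, $s_j=T_j$, and $a\ge2b_{j+1}$, go to level $j+1$ and resume its clock.
- **Descend.** If $j>1$ and $a=b_j$, go to level $j-1$ and set $s_{j-1}:=0$.

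An expiring clock is handled before a simultaneous descent. The strategy stops when $s_m=T_m$, or when $j=1$ and $a=b_1$.

Every restart or ascent uses up a complete run of a clock, and descents outnumber ascents by less than $m$. So only finitely many events occur in finite time. At level $j$ we always have $a\ge b_j$. Also,
$$x_i-X=\sum_{l\ge j}\int_0^{s_l}(g_{il}-f_l)\,ds, \tag{3}$$
and the $l$-th term vanishes unless $s_l$ is in the interior of slot $i$.

*Growth of the lag.* Let $h(f)=\sqrt{1-f^2}$ and $\lambda=-h'$. On $[0,1/50]$ we have $\lambda(f)\ge f$ and $1\le\lambda'\le1.1$. By concavity of $h$, almost everywhere
$$|y'|\le h(x')\le h(f)+\lambda(f)(f-x')=h(f)+\lambda(f)\,a'.$$
Moreover, $\sqrt{v^2-g_i^2}\ge h(g_i)-2\eta$. So whenever $|y-y_i|\ge r/4$,
$$|y-y_i|'\le\lambda(f)\,a'+2\eta+h(f)-h(g_i). \tag{4}$$

*Gain from a shortcut.* Put $\Gamma_j=3\kappa b_{j+1}=0.3\,\sigma b_j$. On a slot, $f_j$ is linear and rises by $\kappa/(m+1)$. Since $h''\le-1$, Taylor expansion about the slot average and (2) give
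$$\int_{\text{slot } i}\bigl(h(f_j)-h(g_{ij})\bigr)\,ds\ \le\ -\frac{T_j\kappa^2}{24(m+1)^3}\ \le\ -\Gamma_j .$$
Define
$$E_{ij}(s)=\max\Bigl\{-\Gamma_j,\ \int_0^s\bigl(h(f_j)-h(g_{ij})\bigr)\Bigr\}.$$
Thus $E_{ij}=0$ before slot $i$, and $E_{ij}=-\Gamma_j$ after it. The integrand is positive only in the first half of the slot, where the integral is nonnegative. Hence $E_{ij}'\ge h(f_j)-h(g_{ij})$ almost everywhere.

*Invariant.* Let $G_j=1.5\,\sigma(b_1+\dots+b_j)$, so that $G_j\le3\sigma b_j$. At level $j$, define
$$B_i=\lambda(f)\,a-G_j+E_{ij}(s_j)+\sum_{l>j}\max\{0,E_{il}(s_l)\}.$$
We claim that at all times
$$|y-y_i|\le r/4+B_i. \tag{5}$$
This follows from four facts.

1. *The claim holds initially.* We have $B_i\ge(m+3)\sigma a_0-3\sigma b_m\ge m\sigma a_0\ge a_0/250$.

2. *$B_i$ is positive.* We have $B_i\ge(4-3-0.3)\,\sigma b_j$.

3. *Between events, $B_i'$ is at least the right side of (4).* The bound on $E_{ij}'$ accounts for the last two terms. For the first two, $a\ge b_j$ gives
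$$(\lambda(f)a)'\ge\lambda(f)\,a'+\kappa b_j/T_j=\lambda(f)\,a'+2\eta .$$

4. *No event decreases $B_i$.*
   - At a restart, $f$ drops by $\kappa$, we have $a<2b_{j+1}$, and $E_{ij}$ rises from $-\Gamma_j$ to $0$. The change is at least $-2.2\,\kappa b_{j+1}+\Gamma_j>0$.
   - At a descent from $j$, the speed $f$ drops by at most $\sigma+\kappa$, and $a=b_j$. The term $E_{ij}$ is replaced by its positive part, and the new term $E_{i,j-1}(0)$ is zero. The change is at least $-1.1(\sigma+\kappa)b_j+1.5\,\sigma b_j>0$.
   - At an ascent from $j-1$ to $j$, the speed $f$ rises by at least $\sigma-\kappa$, and $a\ge2b_j$. The negative term $E_{i,j-1}(T_{j-1})$ disappears. Restoring $E_{ij}$ in place of its positive part costs at most $\Gamma_j$. The change is at least $2(\sigma-\kappa)b_j-1.5\,\sigma b_j-0.3\,\sigma b_j>0$.

The difference $|y-y_i|-r/4-B_i$ therefore starts nonpositive and never jumps up. Whenever it is positive, fact 2 makes (4) applicable, and fact 3 makes its derivative nonpositive. This proves (5).

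*Conclusion.* Suppose the strategy stops with $j=1$ and $a=b_1$. Each of the $m$ clocks is in the interior of at most one slot, and there are $m+1$ obstacles. So some obstacle $i$ has no clock in the interior of its slot. By (3), it lies on the line. All its terms $E_{il}$ are nonpositive, so (5) gives
$$|y-y_i|\le r/4+\lambda(f)\,b_1\le r/2 .$$
Since $x_i-x=b_1=r/2$, this is a collision.

Otherwise the strategy runs for time at least $T_m$. By (2), $\kappa\ge\kappa^2\ge144K\eta$, so $T_m\ge72\,b_{m+1}>50a_0$. Throughout this time $a>0$ and $X'\le1/50$, which proves the lemma. $\square$

### B. Closing the Trap

**Lemma 2 (Amplification).** *Let $K$ and $m$ be as in Lemma 1. If an $(n,L)$-trap exists, then so does a $\bigl(10^7(m+1)\,n,\ K^mL\bigr)$-trap.*

*Proof.* A copy of the given trap can be translated rigidly at speed $v$. It can switch to its own strategy as soon as the robot is within $L$ of its center. It therefore acts as a single obstacle with collision distance $L$, and it suffices to treat the case $n=1$, $L=r$.

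Use $2501^2+4<10^7$ teams of $m+1$ obstacles each. Let $\mathrm{Sq}(o,\ell)$ be the axis-parallel square with center $o$ and half-side $\ell$. The strategy proceeds in rounds. At the start of a round with parameters $(o,\ell)$:

- the robot is in $\mathrm{Sq}(o,\ell)$,
- all teams are in $\mathrm{Sq}(o,2\ell)$, and
- one team is gathered at each of the $2501^2$ points of the grid of spacing $\ell/625$ on $\mathrm{Sq}(o,2\ell)$.

The initial placement establishes this with $\ell=K^mr$.

Let $z_0$ be the robot's position at the start of the round. For each of the four axis directions $e$, select the team nearest to $z_0+(\ell/4)e$. Take $e$ as the $x$-direction for that team. Its offsets from the robot satisfy
$$\ell/5\le a_0\le0.3\,\ell\le K^mr/2,\qquad |c_0|\le\ell/1250\le a_0/250 .$$
The four teams follow Lemma 1 for time $10\ell\le50a_0$. Unless it collides, the robot stays within $0.3\ell+0.2\ell$ of $z_0$ in each coordinate, so it stays in $\mathrm{Sq}(z_0,\ell/2)$. By the last sentence of Lemma 1, the four teams stay in that square too.

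Meanwhile, the other $2501^2$ teams move to the grid of spacing $\ell/1250$ on $\mathrm{Sq}(z_0,\ell)\subseteq\mathrm{Sq}(o,2\ell)$. Each obstacle travels less than $6\ell$, so there is enough time. The next round starts with parameters $(z_0,\ell/2)$.

After finitely many rounds we have $\ell\le r$, and then some grid team is within $r$ of the robot. $\square$

### C. Proving the Lower Bound

*Proof of Theorem 1.* Take $n_0=4\cdot10^7$ and $c=1/(6\cdot10^7)$. A single obstacle is a $(1,r)$-trap, and a trap remains one when idle obstacles are added.

For $n_0\le n\le\eta^{-1/5}$, put
$$m=\lfloor n/10^7\rfloor-1,\qquad K=\bigl(8/(n^5\eta)\bigr)^{1/3}\ge2 .$$
Then $m\ge3cn$ and $m+4\le2n/10^7$. Condition (1) holds because $K^3(m+4)^5\eta=8\bigl((m+4)/n\bigr)^5$. By Lemma 2, multiplying the number of obstacles by $n$ multiplies the radius of any trap by at least $\bigl(8/(n^5\eta)\bigr)^{cn}$. One application proves the first case.

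For $n>\eta^{-1/5}$, let $n_1=\lfloor\eta^{-1/5}\rfloor\ge n_0$. Apply the same step $k=\lfloor\ln n/\ln n_1\rfloor$ times, with $n_1$ in place of $n$. This uses at most $n$ obstacles and gives radius at least $8^{cn_1k}r$. We have $k\ge\ln n/(2\ln n_1)$, $n_1\ge\eta^{-1/5}/2$, and $\ln n_1\le\frac15\ln(1/\eta)$. Therefore
$$cn_1k\ln8\ \ge\ \frac{c\,\eta^{-1/5}}{\ln(1/\eta)}\,\ln n,$$
which proves the second case. $\square$

## VI. Safety and Liveness Guarantees

We now show that the exponential growth does not continue forever. Put $\mu=\eta/2$ and $J=\lfloor\log_2n\rfloor+1$, and define
$$Q=10^4\mu^{-3}\exp(5/\sqrt\mu),\qquad \ell_j=Q^j\,(r+16R/\eta),\qquad A_j=50\,\ell_j/\mu .$$
Let $N(\rho)$ be the number of obstacles within distance $\rho$ of the robot. The invariants and the monitor condition are
$$\mathsf{Clear}_j\equiv\bigwedge_{0\le i<j}N(A_i)<2^i,\qquad \mathsf{Mon}\equiv\bigwedge_{0\le i<J}N(A_i+2\ell_0)<2^i .$$

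The untrusted controller proposes a unit vector $e$. If the monitor condition holds, the robot may take a short step $\mathsf{move}_0(e)$. The fallback $\mathsf{move}_J(e)$, defined below, is always available:
$$\mathsf{net}\equiv e:=*;\ ?\,\|e\|=1;\ \bigl((?\mathsf{Mon};\,\mathsf{move}_0(e))\ \cup\ \mathsf{move}_J(e)\bigr).$$

**Theorem 2 (Safety).** *For every $0<\eta<1$ and every motion of the obstacles at speed at most $1-\eta$,*
$$\mathsf{Clear}_J\ \to\ [\mathsf{net}^*]\,\bigl(\mathsf{Clear}_J\wedge\text{no collision has occurred}\bigr).$$

**Theorem 3 (Liveness).** *From any state satisfying $\mathsf{Clear}_J$, repeated fallback moves can follow any route within $4\ell_J$ and come within $4\ell_J$ of each waypoint in turn. Hence*
$$\varepsilon^*(n)\le4\,(r+16R/\eta)\,(2n)^{30/\sqrt\eta}.$$

Theorems 1 and 3 together locate the degree.

**Corollary 1.** *For every sufficiently small $\eta$, and all fixed $r$ and $R$,*
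$$\frac{c\,\eta^{-1/5}}{\ln(1/\eta)}\ \le\ \liminf_{n\to\infty}\frac{\ln\varepsilon^*(n)}{\ln n}\ \le\ \limsup_{n\to\infty}\frac{\ln\varepsilon^*(n)}{\ln n}\ \le\ 30\,\eta^{-1/2}.$$

### A. The Fallback

A *step* $\mathsf{move}_0(e)$ drives from $z$ to $z+\ell_0e$. The robot turns left until it faces that point and then goes straight. This is possible because $\ell_0>2R$, and the path has length at most $\ell_0+8R\le(1+\mu)\ell_0$. During a step, an obstacle moves at most $(1-2\mu)(1+\mu)\ell_0\le(1-\mu)\ell_0$.

From now on we count each step as $\ell_0$ units of time and record positions only between steps. On this clock, the robot has speed $1$ and the obstacles have speed at most $1-\mu$.

The program $\mathsf{move}_{j+1}(e)$ first records the set $S$ of obstacles within $10\ell_{j+1}$. It then repeats the following:

1. Call $\mathsf{move}_j(e)$.
2. If $N(A_j)\ge2^j$ for the first time in this move, raise an *alarm* and perform an *escape*.
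3. Stop if time at least $\ell_{j+1}$ has elapsed.

An escape runs sideways and then turns back toward $e$ along a slow logarithmic spiral. Of the two unit vectors perpendicular to $e$, let $u_0$ be one that minimizes the number of $p\in S$ with $\langle p-z,u_0\rangle>0$. Measure time $t$ from the alarm, and put $t_1=3A_j/\mu$ and $\omega=\sqrt{\mu/10}$. Let $u(t)=u_0$ for $t\le t_1$. For $t>t_1$, let $u(t)$ be $u_0$ rotated toward $e$ by the angle
$$\min\{\pi/2,\ \omega\ln(t/t_1)\}.$$
The escape calls $\mathsf{move}_j(u(t))$ repeatedly, with $t$ the start time of each call, until $u(t)=e$.

### B. Proving Safety

**Lemma 3.** *Suppose $\mathsf{move}_j(e)$ starts in a state satisfying $\mathsf{Clear}_j$ and $\nu:=N(10\ell_j)<2^j$. Then it causes no collision, lasts between $\ell_j$ and $2\ell_j$, and ends in a state satisfying $\mathsf{Clear}_j$. Throughout the move,*
$$\|z(t)-z(0)-te\|\le\frac{\mu\,\ell_j}{10}\cdot\frac{\nu}{2^j}. \tag{6}$$

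*Proof.* For $j=0$, no obstacle starts within $10\ell_0$. The robot travels at most $2\ell_0$ and each obstacle at most $\ell_0$, so there is no collision. The step ends exactly at $z(0)+\ell_0e$.

Assume the lemma for $j$ and consider $\mathsf{move}_{j+1}(e)$, for which $\nu=|S|<2^{j+1}$. We show, call by call, that each call of $\mathsf{move}_j$ meets the lemma's hypothesis. As long as this is so, an escape lasts at most
$$\tau:=t_1\exp\bigl(\pi/(2\omega)\bigr)+2\ell_j\le0.016\,\mu\,\ell_{j+1},$$
and the whole move lasts at most $\ell_{j+1}+2\ell_j+\tau\le2\ell_{j+1}$. Obstacles outside $S$ therefore stay farther away than $6\ell_{j+1}>A_j$.

The condition $\mathsf{Clear}_j$ holds at the start and is restored by each call. It remains to check that $N(10\ell_j)<2^j$ between calls. Before an alarm, this follows from $N(A_j)<2^j$. At time $t$ after an alarm, there are three cases.

*i) $t\le A_j/4$.* Consider an obstacle that is now within $10\ell_j$. At the start of the last call before the alarm, it was within $10\ell_j+2(t+2\ell_j)\le A_j$. Fewer than $2^j$ obstacles were that close at that moment.

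*ii) $A_j/4<t\le t_1$.* By (6), the robot has advanced at least $(1-\mu/10)t$ along $u_0$. Every obstacle with $\langle p-z,u_0\rangle\le0$ at the alarm now trails by at least $0.9\mu t>10\ell_j$. By the choice of $u_0$, the other members of $S$ number at most $|S|/2<2^j$.

*iii) $t>t_1$.* This case includes all times after the escape. The call in progress at time $s\le t$ began at some time $s'\ge s-2\ell_j$, so $\max\{s',t_1\}\ge s/2$. Its heading therefore makes an angle of at most $\omega\ln(2t/s)$ with $u(t)$. By (6), the robot's advance along $u(t)$ since the alarm is at least
$$t-\frac{\omega^2}{2}\int_0^t\ln^2\frac{2t}{s}\,ds-\frac{\mu t}{10}\ \ge\ (1-0.3\mu)\,t,$$
because the integral is less than $4t$. At least $2^j$ members of $S$ were within $A_j$ at the alarm. Each of them is now at distance at least $0.7\mu t-A_j>A_j$. Hence $N(A_j)\le|S|-2^j<2^j$.

So every call meets the hypothesis, and no collision occurs. The move ends either without an alarm or in case *iii)*. In both situations $N(A_j)<2^j$, so $\mathsf{Clear}_{j+1}$ holds.

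It remains to prove (6). Outside the escape, the move consists of at most two stretches of calls with heading $e$. Each such call decreases $\langle p-z,e\rangle$ by at least $0.9\mu\ell_j$, for every obstacle $p$. So on each stretch, a given obstacle is within $10\ell_j$ at the start of at most $24/\mu$ calls. Summing (6) over these calls gives a total error of at most
$$2\nu\cdot\frac{24}{\mu}\cdot\frac{\mu\,\ell_j}{10\cdot2^j}\ \le\ 10\,\ell_j\,\frac{\nu}{2^{j+1}} .$$
An escape occurs only if $\nu\ge2^j$, and it adds an error of at most $2\tau\le4\tau\nu/2^{j+1}$. Since $10\ell_j+4\tau\le\mu\ell_{j+1}/10$, this proves (6). $\square$

*Proof of Theorem 2.* We use $\mathsf{Clear}_J$ as the loop invariant. If $\mathsf{Mon}$ holds, then $N(10\ell_0)=0$, so a step is collision-free. The step changes each distance by at most $2\ell_0$, so $\mathsf{Clear}_J$ holds after it. For the fallback, Lemma 3 applies because $n<2^J$. $\square$

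### C. Proving Liveness

*Proof of Theorem 3.* Write $\ell=\ell_J$. Place milestones along the route at most $\ell$ apart, including every waypoint. If the route is finite, repeat its last point forever. Before each move, advance to the next milestone if the current one is within $2\ell$. Then call $\mathsf{move}_J(e)$ with $e$ pointing at the current milestone, choosing $e$ arbitrarily if the robot is on it.

Suppose a move starts at distance $d\le3\ell$ from its milestone. By (6), the distance at time $t$ is at most $|d-t|+0.1\ell$. It is therefore at most $3.1\ell$ throughout the move, and at most $2.1\ell$ at its end. If it still exceeds $2\ell$, the next move brings it to at most $1.2\ell$. So every move starts with $d\le3\ell$, and each milestone takes at most two moves.

Within a step, the robot moves at most $2\ell_0<0.9\ell$ from its last recorded position. It thus stays within $4\ell$ of the route, and by Theorem 2 it never collides.

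Finally, $\mathsf{Clear}_J$ holds whenever all obstacles start farther away than $A_J$. The bound on $\varepsilon^*(n)$ follows from $Q^J\le(2n)^{\log_2Q}$ and $\log_2Q\le30/\sqrt\eta$. $\square$

## VII. Conclusions and Lessons

In the open plane with exact sensing, a waypoint-following safety net can take responsibility for collisions and remain live against any number of slower obstacles. The tolerance it needs is polynomial in their number. For a small speed advantage, however, the degree is at least a power of $1/\eta$, and the growth is exponential over a long initial range. Against coordinated obstacles that may overlap, this rules out any verified net with a small tolerance that is indifferent to both the number and the speed of the obstacles. The result supports the decision in [1] to keep obstacle assumptions outside the reusable net.

Three questions remain. The first is the exact power of $1/\eta$ in Corollary 1. The second is whether the lower bounds survive when the obstacles must keep apart from each other. The third is how small $\eta$ must be before the exponential regime appears, since our unoptimized constants say nothing about practical speed ratios.
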